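# The Wang-Landau Algorithm Converges in Polynomial Time on the Two-Dimensional Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Wang-Landau algorithm with single-spin-flip moves estimates the entire density of states of the Ising model on the $L\times L$ torus, $L$ even, in time polynomial in $L$. No ergodicity or mixing hypothesis is made. With a learning rate that is eventually of order $1/t$, the mean squared error of the log density after $t$ steps is at most $L^C/t$, and we identify its leading term up to a remainder $L^Ct^{-3/2}\log(2t)$. The central step is to show that the flat-histogram chain has a polynomial relaxation time, although the low-temperature dynamics does not. This follows from a one-sided inequality, which says that no metastable state lies appreciably below the equilibrium energy.

## I. Introduction

The Wang-Landau (WL) algorithm [1] estimates the density of states of a physical system by penalizing each energy level whenever it is visited. One run gives thermodynamic quantities at all temperatures. The algorithm was first demonstrated on two-dimensional spin models with single-site moves, and the Ising model is still its standard test.

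Three lines of earlier work are relevant here. (i) *Convergence theory.* Convergence and flatness of the histogram were studied in [2–5]. Fort et al. [6] proved almost sure convergence and a central limit theorem. Dai and Liu [7] interpreted the algorithm as stochastic gradient descent and obtained a mean squared error bound $C/t$. The theorems in [3–7] assume global moves or uniform ergodicity, or else confine the weights to a compact set. They give no polynomial dependence on the system size. (ii) *Flat-histogram sampling with known weights.* For the two-dimensional Ising model, Dayal et al. [8] observed numerically that the tunneling time grows polynomially, and that the WL algorithm shows the same scaling. Rigorous polynomial bounds for related samplers are known for mean-field models [9, 10]. (iii) *Dynamics at a fixed temperature.* Polynomial bounds in two dimensions hold at criticality [11], at low temperature from a random ground state [12], and under plus boundary conditions [13]. On the torus, however, the relaxation time at low temperature is exponential in $L$ [14].

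In this paper, we prove the error bound of [7] for the two-dimensional Ising model with no assumption on the dynamics, and with a constant polynomial in $L$. The uniform ergodicity assumption of [7] is false for this model. We also determine the leading term of the error, which dominates after polynomially many steps. To our knowledge, these are the first unconditional polynomial bounds for the WL algorithm, or for the flat-histogram chain, on this model.

A flat-histogram walker passes through all temperatures, including those at which the dynamics has exponentially long-lived states. We show that such states do no harm unless their energy is below the equilibrium energy. For the Ising model, we exclude this possibility uniformly in the temperature, including near the critical point.

Section II states the main result and its two ingredients. Section III explains how these ingredients control the WL algorithm for a general model. Section IV gives three illustrations, and Section V discusses what remains open. All proofs are collected in the Supplemental Material.

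## II. A Polynomial-Time Guarantee

Let $\mathsf X$ be a finite configuration space, with an energy $E$ taking the values $E_1<\dots<E_N$, where $N\ge2$. Let $n(x)$ be the index of the level containing $x$, and let $g(E_n)$ be the fraction of configurations in level $n$. The goal is to estimate
$$u_n^\star=\log g(E_n)-\frac1N\sum_{m=1}^N\log g(E_m).$$

Fix a symmetric irreducible proposal matrix $Q$. The Metropolis kernel of a positive weight $w$ on $\mathsf X$ is $P(x,y)=Q(x,y)\min\{1,w(y)/w(x)\}$ for $y\ne x$. Its Dirichlet form is
$$\mathcal D_w(f,f')=\frac12\sum_{x,y}Q(x,y)\min\{w(x),w(y)\}\,(f(x)-f(y))(f'(x)-f'(y)).$$
This equals $\sum_xw(x)f'(x)\,[(I-P)f](x)$. The quantity $\mathcal D_w(f)=\mathcal D_w(f,f)$ is increasing in $w$.

For $u\in\mathbb R^N$, let $\pi_u(x)\propto e^{-u_{n(x)}}$, with Metropolis kernel $P_u$. We write $\pi_\star$ and $P_\star$ when $u=u^\star$. Every level has probability $1/N$ under $\pi_\star$, and we call $P_\star$ the flat-histogram chain. Put $R_n(x)=\mathbf 1(n(x)=n)-1/N$.

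> **Algorithm 1: The Wang-Landau algorithm**
> 1. Choose $x_0\in\mathsf X$, a vector $u^{(0)}$ with zero sum, and deterministic learning rates $\eta_t>0$.
> 2. For $t=0,1,\dots$:
>    - (a) Draw $x_{t+1}$ from $P_{u^{(t)}}(x_t,\cdot)$.
>    - (b) Set $u^{(t+1)}=u^{(t)}+\eta_{t+1}R(x_{t+1})$.

This is the algorithm of [7] with one Metropolis step per iteration. We compare it with a walker that is given the exact weights. For a stationary chain $(x_k^\star)$ with kernel $P_\star$, define
$$\sigma^2=\lim_{t\to\infty}\frac1t\,\mathbb E\Big\|\sum_{k=1}^tR(x_k^\star)\Big\|^2,$$
where $\|\cdot\|$ is the Euclidean norm. To leading order, $N^2\sigma^2/t$ is the mean squared relative error of this walker's histogram, summed over the levels.

By the *Ising model* we mean the following. The sites form the torus $(\mathbb Z/L\mathbb Z)^2$, with $L\ge4$ even. The spins are $x_i=\pm1$, the energy is $E(x)=-\sum_{\langle i,j\rangle}x_ix_j$, and $Q$ flips one uniformly chosen spin. Here $3\le N\le L^2$. Our main result is the following.

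**Proposition 1.** *There is an absolute constant $a_0$ with the following property. Fix an integer $a\ge a_0$. Run Algorithm 1 on the Ising model, from $u^{(0)}=0$ and any $x_0$, with*
$$\eta_t=\big(L^a+(t-L^{2a})_+/N\big)^{-1}.\tag{1}$$
*Then the following statements hold, with $C$ depending only on $a$.*

1. *Rapid mixing. For every $f$, $\operatorname{Var}_{\pi_\star}(f)\le L^C\mathcal D_{\pi_\star}(f)$. Moreover, $1/6\le\sigma^2\le L^C$.*
2. *Almost sure convergence. With probability one, $u^{(t)}\to u^\star$.*
3. *Polynomial error bound. For every $t\ge1$,*
$$\mathbb E\|u^{(t)}-u^\star\|^2\le L^C/t.$$
4. *Exact constant. For every $t\ge1$,*
$$\Big|\,\mathbb E\|u^{(t)}-u^\star\|^2-\frac{N^2\sigma^2}{t}\Big|\le\frac{L^C\log(2t)}{t^{3/2}}.$$

The schedule (1) is constant at first, and is then asymptotic to the rule $N/t$ of Belardinelli and Pereyra [15].

The proof rests on two properties of the Gibbs distributions $\mu_\beta\propto e^{-\beta E}$.

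(i) *No superheating.* If $\mu_\beta(f^2)=1$, then $f^2\mu_\beta$ is a probability distribution, and it is nearly stationary when $\mathcal D_{\mu_\beta}(f)$ is small. Such a distribution may be far from equilibrium. The first lemma says that for $\beta>0$, its mean energy cannot be appreciably below the equilibrium value.

**Lemma 1.** *For the Ising model, there is an absolute constant $C$ such that for all $0<|\beta|\le\log(2L)$ and all $f$,*
$$\operatorname{sgn}(\beta)\,\mu_\beta\big[(\mu_\beta(E)-E)f^2\big]\le\mu_\beta(f^2)+T\,\mathcal D_{\mu_\beta}(f),\tag{2}$$
*with $T=L^C$.*

The left side of (2) is the derivative of $\mu_\beta(f^2)$ with respect to $|\beta|$. We can therefore integrate (2) starting from infinite temperature, where the dynamics is fast.

(ii) *No hidden levels.* A flat histogram gives weight to every level, so each level must be visible at some temperature. We deduce this from (2) as well.

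**Lemma 2.** *For the Ising model, there is an absolute constant $C$ such that every level satisfies $\mu_\beta(E=E_n)\ge L^{-C}$ for some $|\beta|\le\log(2L)$.*

Several tools in the proof of Lemma 1 come from earlier work. The relaxation bound for boxes adapts the block recursion and coupling of Lubetzky and Sly [11], using the near-critical crossing estimate of Duminil-Copin, Garban and Pete [16]. Boxes of logarithmic size were used at low temperature by Gheissari and Sinclair [12]. Drawing conclusions from approximate stationarity alone is the viewpoint of Liu et al. [17]. The constant in part 4 of Proposition 1 is the one suggested by the central limit theorems in [6, 18]. Part 4 adds a finite-time mean square statement with a polynomial remainder.

## III. Extending to General Models

Only Lemmas 1 and 2 use the structure of the Ising model. We now take their conclusions as a hypothesis.

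**Assumption 1.** *There are constants $B,T,M\ge1$ such that:*

- *(a) $\operatorname{Var}_{\mu_0}(f)\le T\mathcal D_{\mu_0}(f)$ for all $f$;*
- *(b) inequality (2) holds for all $0<|\beta|\le B$ and all $f$;*
- *(c) every level has $\mu_\beta$-probability at least $1/M$ for some $|\beta|\le B$.*

Define
$$\tau=2BTMNe^B,\qquad\kappa=2\tau\big(2+\log(N|\mathsf X|)\big).$$
For $0<\delta\le1$, we consider learning rates satisfying
$$\eta_1\le\frac{c_0\delta^2}{N^2\kappa^2},\qquad0\le\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac{2-\delta}N,\tag{3}$$
where $c_0>0$ is a sufficiently small absolute constant. Let $D=\|u^{(0)}-u^\star\|_\infty$, and let $t_0$ be any time such that
$$\sum_{k=1}^{t_0}\eta_k\ge\frac{2N}\delta\Big(2D+\log\frac1{\eta_1}\Big).\tag{4}$$

**Proposition 2.** *Under Assumption 1, (3) and (4), the following statements hold with an absolute constant $C$.*

1. *For every $f$, $\operatorname{Var}_{\pi_\star}(f)\le\tau\mathcal D_{\pi_\star}(f)$. Moreover, $\frac12-\frac1N\le\sigma^2\le2\tau$.*
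2. *If $\sum_t\eta_t^2<\infty$, then $u^{(t)}\to u^\star$ almost surely.*
3. *For $t\ge t_0$, $\big(\mathbb E\|u^{(t)}-u^\star\|^4\big)^{1/2}\le CN^4\kappa^2\delta^{-2}\eta_t$.*
4. *Suppose that $\delta=1$ and that $1/\eta_{t+1}-1/\eta_t=1/N$ for $t\ge t_0$. Put $W=\kappa+t_0+N/\eta_{t_0}$. Then for $t\ge t_0$,*
$$\Big|\,\mathbb E\|u^{(t)}-u^\star\|^2-\frac{N^2\sigma^2}t\Big|\le\frac{W^C\log(2t)}{t^{3/2}}.$$

The difficulty in parts 2–4 is that $P_u$ may mix arbitrarily slowly when $u$ is far from $u^\star$. We use the perturbed Lyapunov function method [19], working on the density scale, where the mean field has a simple form [6]. The gradient of our Lyapunov function is small on the levels where the walker can be trapped. The next lemma, proved by Stampacchia's truncation argument [20], then controls the associated Poisson equation at every $u$. We write $\operatorname{osc}f=\max f-\min f$.

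**Lemma 3.** *Suppose Assumption 1 holds. Let $P$ be the Metropolis kernel of a weight $w\ge\pi_\star$. If $w\,|(I-P)\chi|\le A\pi_\star$ pointwise, then $\operatorname{osc}\chi\le A\kappa$.*

Every finite model satisfies Assumption 1 with some constants. One can take $B=1$ and $M=|\mathsf X|$, and obtain $T$ from irreducibility and inequality (5) below. Restarting at a sufficiently late time then gives the $C/t$ bound of [7] for every symmetric irreducible proposal and every schedule $\eta_t=c/t$ with $c>N/2$. The same threshold on $c$ occurs in [6].

## IV. Illustrations

All three illustrations concern the Ising model.

(a) *Uniform ergodicity fails.* Let $x$ be the all-plus configuration. Every proposal from $x$ leads to the second level, and is accepted with probability $\min\{1,e^{u_1-u_2}\}$. For each fixed $k$, it follows that $P_u^k(x,x)\to1$ as $u_2-u_1\to\infty$. Spin-flip symmetry gives $\pi_u(x)\le1/2$. Hence no convergence rate for $P_u$ holds uniformly in $u$, and the theorems of [6, 7] do not apply, even for fixed $L$.

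(b) *A schedule that does not require knowing $a_0$.* Let $\eta_t=t^{-\alpha}$ with $1/2<\alpha<1$, and let $u^{(0)}=0$. By Section G below, $\kappa\le L^C$. So (3) holds with $\delta=1$ if we restart the clock at a suitable time $t_1\le L^{C(\alpha)}$. At that time $D\le L^2+t_1$, so (4) is met after polynomially many further steps. Until then, the error is deterministically polynomial in $L$. Proposition 2 gives
$$\mathbb E\|u^{(t)}-u^\star\|^2\le L^{C(\alpha)}t^{-\alpha}\qquad\text{for all }t\ge1.$$

(c) *The specific heat.* Suppose that $\|u^{(t)}-u^\star\|_\infty\le\epsilon$. The estimated level probabilities, proportional to $\exp(u_n^{(t)}-\beta E_n)$, are then within a factor $e^{2\epsilon}$ of the true ones, for every $\beta$. The same holds for the variance of the energy, since a variance is the minimum over $z$ of the mean of $(E-z)^2$. Thus, under (1), a single run gives the specific heat within a factor $e^{2\epsilon}$ at all temperatures simultaneously, with probability at least $1-L^C/(\epsilon^2t)$.

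## V. Conclusion

We have shown that the WL algorithm estimates the density of states of the two-dimensional Ising model in polynomial time. After a polynomial transient, its error matches the histogram error of a walker that knows the exact weights. This establishes polynomial scaling of the kind observed in [8].

Our exponents depend on constants in crossing estimates, and we have not tried to match the measured ones. We do not treat odd $L$, learning rates driven by the histogram, or the accelerated algorithm of [7]. We claim no polynomial bound for models with a first-order transition, where superheated states are expected.

## Supplemental Material

Below, $c$ and $C$ are positive absolute constants that may change from line to line.

### A. Known facts about the Ising model

Let $\beta\ge0$, and put
$$p=1-e^{-2\beta},\qquad\beta_c=\tfrac12\log(1+\sqrt2),\qquad p_c=2-\sqrt2,\qquad b=(\beta-\beta_c)_+.$$
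For a set of sites $\Lambda$, let $\mu_\Lambda^\xi$ be $\mu_\beta$ conditioned to equal $\xi$ outside $\Lambda$. Let $\operatorname{Var}_\Lambda$ be the corresponding conditional variance.

The wired random-cluster measure $\phi_\Lambda$ declares each bond with an endpoint in $\Lambda$ open or closed. A bond configuration has weight $p^{\#\mathrm{open}}(1-p)^{\#\mathrm{closed}}2^k$, where $k$ counts the open clusters contained in $\Lambda$. Facts (F1)–(F3) can be found in [21].

**(F1) Edwards–Sokal coupling.** Give a pair of spin and bond configurations the weight
$$\prod_{ij}\big[(1-p)\mathbf 1(ij\text{ closed})+p\,\mathbf 1(ij\text{ open},\,x_i=x_j)\big],$$
with $x=\xi$ outside $\Lambda$. The spin marginal is $\mu_\Lambda^\xi$. The bond marginal is $\phi_\Lambda$ conditioned on the decreasing event that no open path joins outside sites of opposite spin. The bond $ij$ is open with probability $p\,\mu_\Lambda^\xi(x_i=x_j)$.

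**(F2) Monotonicity.** Random-cluster measures are positively associated, also after conditioning on the states of some bonds. They increase stochastically with $p$ and with the conditioned states. Their restrictions to a subgraph lie between the free and wired measures of that subgraph. Given all other bonds, a bond is open with probability between $p/(2-p)$ and $p$.

**(F3) Duality.** A dual bond is open when the bond it crosses is closed. If $\Lambda$ is a planar rectangle of $d\times d'$ sites, its dual bonds form a translate of the grid $[0,d]\times[0,d']$. Duality exchanges the wired and free measures. It replaces $\beta$ by $\beta^*$, where $\tanh\beta^*=e^{-2\beta}$. The dual bond parameter is $p^*=1-\tanh\beta\ge p_c-b$.

**(F4) Near-critical crossings.** Let $1\le d\le d'\le4d$ be integers. If the bond parameter is at least $p_c-1/(10d)$, then under the free measure on $[0,d]\times[0,d']$, an open crossing in either prescribed direction has probability at least $c$. This is [16, Theorem 1.3] combined with monotonicity in the bond parameter.

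**(F5) High-temperature decay.** For $\beta^*<\beta_c$, the correlations on $\mathbb Z^2$ satisfy
$$\langle x_zx_y\rangle_{\beta^*}\le\big(e^{2\beta^*}\tanh\beta^*\big)^{\|y-z\|_\infty}.$$
Along an axis, this follows from the exact correlation length [22] and supermultiplicativity. The Messager–Miracle-Solé inequality [23] extends it to other directions. Also, if the boundary spins of a square are fixed to $+1$, the Simon–Lieb inequality [24] bounds the magnetization at $z$ by the sum of $\langle x_zx_y\rangle_{\beta^*}$ over boundary sites $y$.

### B. Two estimates for boxes

A *box* is a product $I\times J$, where each factor is an arc of $\mathbb Z/L\mathbb Z$ or the whole cycle. Let $\gamma(\Lambda)$ be the least constant such that, for all $\xi$ and $f$,
$$\operatorname{Var}_{\mu_\Lambda^\xi}(f)\le\gamma(\Lambda)\sum_{i\in\Lambda}\mu_\Lambda^\xi\big[\operatorname{Var}_{\{i\}}f\big].$$

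**Lemma 4.** *For all $\beta\ge0$, a box with sides at most $r$ satisfies $\gamma(\Lambda)\le(2r)^Ce^{Cbr}$.*

*Proof.* Consider $\Lambda=I\times J$ with $s=|I|\ge\max\{|J|,16\}$, and put $\ell=\lfloor s/4\rfloor$. Choose arcs $I_1,I_2\subset I$ of $\ell$ sites each. They are the two ends of $I$, or antipodal arcs if $I$ is the whole cycle. They are separated in $I$ by one or two gaps, each of at least $\ell$ sites.

Put $\Lambda_k=(I\setminus I_k)\times J$ for $k=1,2$. Let $\alpha$ be the $\phi_{\Lambda_1}$-probability that no open path inside $\Lambda$ joins $I_1\times J$ to $I_2\times J$.

*Step 1: $\alpha\ge ce^{-Cbs}$.* Let $d=\lfloor\min\{|J|/4,1/(10b)\}\rfloor$, with $1/0=\infty$.

If $d=0$, then $|J|\le3$ or $b>1/10$, so $\beta|J|\le C+Cbs$. In each gap, close the $|J|$ horizontal bonds between two adjacent columns. By (F2), this has probability at least $e^{-4\beta|J|}$, which suffices.

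If $d\ge1$, cut $J$ into $m=\lfloor|J|/d\rfloor$ consecutive arcs $J_k$ with lengths in $[d,2d]$. Then $4\le m\le C+Cbs$. In each gap choose an arc $I'$ of $d$ sites, and let $\mathcal R_k$ be the dual rectangle of $I'\times J_k$.

Require a horizontal dual crossing of every $\mathcal R_k$ and a vertical dual crossing of every $\mathcal R_k\cup\mathcal R_{k+1}$. The indices are cyclic if $J$ is the whole cycle. By (F2)–(F4), each of these decreasing events has probability at least $c$. By positive association, they all occur with probability at least $c^{4m}$.

In each gap, the crossings join into a dual path from bottom to top, or into a dual circuit winding around the torus. This blocks every open path across the gap, and proves the claim.

*Step 2: coupling.* Consider two boundary conditions for $\Lambda_1$ that differ only on $I_1\times J$. We claim that the resulting spins on $I_2\times J$ can be coupled to agree with probability at least $\alpha$.

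We reveal three bond configurations together: the two given by (F1), and a third with law $\phi_{\Lambda_1}$. Start with $\mathcal C=I_1\times J$. While some unrevealed bond has an endpoint in $\mathcal C$, sample its three states from their conditional laws, using one uniform random variable. If it is open in the third configuration and its other endpoint lies in $\Lambda$, add that endpoint to $\mathcal C$.

The first two laws are $\phi_{\Lambda_1}$ conditioned on decreasing events. By (F2) and induction, the third configuration dominates both on the revealed bonds. When the procedure stops, all bonds between $\mathcal C$ and $\Lambda\setminus\mathcal C$ are therefore closed in all three.

By the product form in (F1), the conditional spin law on $\Lambda\setminus\mathcal C$ now depends only on $\mathcal C$ and the spins outside $\Lambda$. We may thus sample these spins identically in the two systems. With probability $\alpha$, the set $\mathcal C$ misses $I_2\times J$. This proves the claim.

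*Step 3: recursion.* In $L^2(\mu_\Lambda^\xi)$, let $\Pi_k$ be the conditional expectation given the spins outside $\Lambda_k$. The function $\Pi_2f$ depends only on $I_2\times J$, so Step 2 gives
$$\operatorname{osc}(\Pi_1\Pi_2f)\le(1-\alpha)\operatorname{osc}f.$$
The self-adjoint operator $\Pi_2\Pi_1\Pi_2$ therefore has eigenvalues at most $1-\alpha$ on mean-zero functions. For such $f$, it follows that $\|\Pi_1\Pi_2f\|_2\le(1-\alpha/2)\|f\|_2$. Since $f=(f-\Pi_1f)+\Pi_1(f-\Pi_2f)+\Pi_1\Pi_2f$, we get
$$\tfrac\alpha2\|f\|_2\le\|f-\Pi_1f\|_2+\|f-\Pi_2f\|_2.$$
Now $\|f-\Pi_kf\|_2^2=\mu_\Lambda^\xi[\operatorname{Var}_{\Lambda_k}f]$, so
$$\gamma(\Lambda)\le16\alpha^{-2}\max_k\gamma(\Lambda_k).$$

Let $\Gamma(r)$ be the maximum of $\gamma$ over boxes with sides at most $r$. We have $s-\ell\le4s/5$. Splitting at most once in each direction, longer side first, gives
$$\Gamma(r)\le Ce^{Cbr}\,\Gamma(4r/5)\qquad(r\ge20).$$
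Comparison with the uniform product measure gives $\Gamma(20)\le Ce^{C\beta}\le C'e^{Cb}$. The recursion has $O(\log 2r)$ steps, and its scales sum to at most $5r$. The lemma follows. ∎

**Lemma 5.** *Let $\beta>\beta_c$ and $r\ge1$, with $2r+3\le L$. Let $\Lambda$ be the square of side $2r+1$ centered at $i$, and let $j$ be a neighbor of $i$. For every $\xi$,*
$$\mu_\Lambda^\xi(x_ix_j)\le\mu_\beta(x_ix_j)+96\,re^{-2br}.$$

*Proof.* Let $\phi_\Lambda^0$ be the free measure on the same bonds as $\phi_\Lambda$. By (F1) and (F2),
$$p\,\mu_\Lambda^\xi(x_i=x_j)\le\phi_\Lambda(ij\text{ open}),\qquad p\,\mu_\beta(x_i=x_j)\ge\phi_\Lambda^0(ij\text{ open}).$$
By (F3), the difference of the right sides is the wired probability minus the free probability that the dual bond is open in the dual square.

Couple these two dual measures monotonically by revealing the boundary cluster of the wired configuration. They can be made to agree away from this cluster. The difference is therefore at most the wired probability that an endpoint of the dual bond is connected to the boundary.

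For each endpoint, this connection probability is its magnetization under plus boundary conditions at $\beta^*$. The boundary has $8r+4$ sites, all at $\ell^\infty$ distance at least $r$. Also, $e^{2\beta^*}\tanh\beta^*=e^{-2(\beta-\beta^*)}\le e^{-2b}$. By (F5), the difference is at most $24re^{-2br}$. Finally, $x_ix_j=2\cdot\mathbf 1(x_i=x_j)-1$ and $p>1/2$. ∎

### C. Proof of Lemma 1

Since $L$ is even, flipping all spins on one sublattice maps $E$ to $-E$ and preserves $Q$. We may therefore assume $\beta>0$. Put $\epsilon=1/(4L^2)$.

We first claim that for every bond $ij$ there is a box $\Lambda$ such that
$$\gamma(\Lambda)\le L^C,\qquad\mu_\Lambda^\xi(x_ix_j)\le\mu_\beta(x_ix_j)+\epsilon\quad\text{for all }\xi.$$
The second condition is automatic for the whole torus. If $b=0$, take the whole torus and apply Lemma 4. If $b>0$, let $r=\lceil4b^{-1}\log L\rceil$. Since $b\le\log(2L)$, we have $br\le C\log L$. There are two cases.

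- If $2r+3>L$, then $bL\le5br\le C\log L$, and the whole torus again works.
- If $2r+3\le L$, take the square of Lemma 5. Lemma 4 gives the first condition. The second holds because $96re^{-2br}\le48L^{-7}\le\epsilon$.

Next, let $\nu$ be any probability distribution and let $|\varphi|\le1$. With $x,y$ independent samples from $\nu$,
$$\operatorname{Cov}_\nu(\varphi,f^2)\le\mathbb E|f(x)^2-f(y)^2|\le\sqrt{8\operatorname{Var}_\nu(f)\,\nu(f^2)}\le\epsilon\,\nu(f^2)+\frac2\epsilon\operatorname{Var}_\nu(f).\tag{5}$$
This holds for every $\epsilon>0$. Apply it with $\nu=\mu_\Lambda^\xi$ and $\varphi=x_ix_j$, and average over $\xi$. The claim gives
$$\mu_\beta\big[(x_ix_j-\mu_\beta(x_ix_j))f^2\big]\le2\epsilon\,\mu_\beta(f^2)+\frac{2L^C}\epsilon\sum_k\mu_\beta\big[\operatorname{Var}_{\{k\}}f\big].$$

In the last sum, a pair $x,y$ differing at one site has coefficient
$$\frac{\mu_\beta(x)\mu_\beta(y)}{\mu_\beta(x)+\mu_\beta(y)}\le\min\{\mu_\beta(x),\mu_\beta(y)\}.$$
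The sum is thus at most $L^2\mathcal D_{\mu_\beta}(f)$. Adding over the $2L^2$ bonds gives (2). ∎

### D. Proof of Lemma 2

Let $K(x)$ count the bonds with unequal spins, so that $E=2K-2L^2$. A flip changes $K$ by $0$, $\pm2$ or $\pm4$, so $K$ is even. A nonconstant configuration has $K\ge4$. By the sublattice symmetry, it suffices to treat $K=0$ and $K=k$ for even $4\le k\le L^2$. We may assume that $L$ is large, since bounded $L$ is covered by $\beta=0$.

Let $B=\log(2L)$. A bond with unequal spins is closed in the coupling (F1), so (F2) gives
$$\mu_B(K)\le4L^2e^{-2B}=1.$$
In particular, $\mu_B(K=0)\ge3/4$.

Now fix $k$. Since $\mu_0(K)=L^2$, there is $\beta\in(0,B]$ with $\mu_\beta(K)=k-3$. Let $f=\mathbf 1(K\le k-4)$. By parity and Markov's inequality,
$$\mu_\beta(f)\ge1-\frac{k-3}{k-2}\ge L^{-2}.$$
On the support of $f$, we have $\mu_\beta(E)-E\ge2$. Lemma 1 therefore gives $\mu_\beta(f)\le T\mathcal D_{\mu_\beta}(f)$. A flip can leave this support only from $K\in\{k-6,k-4\}$. Hence
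$$\mu_\beta\big(K\in\{k-6,k-4\}\big)\ge\mathcal D_{\mu_\beta}(f)\ge\frac1{TL^2}.\tag{6}$$

With probability at least $1-e^{-cL^2}$, some $4\times4$ block has constant spins. To see this, inspect $\lfloor L/4\rfloor^2$ disjoint blocks in turn. If $\beta\le1$, each is all-plus with conditional probability at least $c$. If $\beta>1$, then by (F2), all its internal bonds are open with conditional probability at least $c$.

In a constant block, flipping one of the four central spins raises $K$ by $4$. Flipping two adjacent central spins raises $K$ by $6$. So every configuration counted in (6) that has a constant block can be mapped into $\{K=k\}$. The map is at most $3L^2$-to-one, and it multiplies probabilities by at least $e^{-12B}$. Consequently,
$$\mu_\beta(K=k)\ge\frac{(2L)^{-12}}{3L^2}\Big(\frac1{TL^2}-e^{-cL^2}\Big)\ge L^{-C}.\qquad∎$$

### E. Proofs of Proposition 2, part 1, and Lemma 3

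*Part 1.* Each $\mu_\beta$ is constant on levels, so $\mu_\beta\le N\pi_\star$. It follows that $\mathcal D_{\mu_\beta}(f)\le N\mathcal D_{\pi_\star}(f)$.

Subtract a constant so that $\mu_0(f)=0$, and put $G(\beta)=\mu_\beta(f^2)$. Then $G'(\beta)=\mu_\beta[(\mu_\beta(E)-E)f^2]$. Parts (a) and (b) of Assumption 1 give
$$G(0)\le TN\mathcal D_{\pi_\star}(f),\qquad\operatorname{sgn}(\beta)G'(\beta)\le G(\beta)+TN\mathcal D_{\pi_\star}(f).$$
By Grönwall's inequality, $G(\beta)\le2BTNe^B\mathcal D_{\pi_\star}(f)$ for $|\beta|\le B$. By (c), the average of $f^2$ over any level is at most $M\max_{|\beta|\le B}G(\beta)$. Therefore
$$\operatorname{Var}_{\pi_\star}(f)\le\pi_\star(f^2)\le\tau\mathcal D_{\pi_\star}(f).$$

The eigenvalues of $I-P_\star$ on mean-zero functions thus lie in $[1/\tau,2]$. By reversibility,
$$\sigma^2=\sum_n\big\langle R_n,(I+P_\star)(I-P_\star)^{-1}R_n\big\rangle_{\pi_\star}.$$
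The bounds on $\sigma^2$ follow from $\sum_n\pi_\star(R_n^2)=1-1/N$ and $\langle R_n,P_\star R_n\rangle_{\pi_\star}\ge-1/N^2$. ∎

*Lemma 3.* We may assume that $A=1$ and that $0$ is a $\pi_\star$-median of $\chi$. For $s\ge0$, the function $f=(\chi-s)_+$ vanishes with probability at least $1/2$. Hence
$$\pi_\star(f^2)\le2\operatorname{Var}_{\pi_\star}(f)\le2\tau\mathcal D_w(f)\le2\tau\mathcal D_w(\chi,f)\le2\tau\pi_\star(f).$$
So $G(s)=\pi_\star[(\chi-s)_+^2]$ satisfies $G(0)\le4\tau^2$ and $G\le-\tau G'$. This gives $G(s)\le4\tau^2e^{-s/\tau}$.

If $\max\chi>2\tau$, take $s=\max\chi-2\tau$. Since $\min\pi_\star\ge1/(N|\mathsf X|)$, we have $G(s)\ge4\tau^2/(N|\mathsf X|)$, and so $s\le\tau\log(N|\mathsf X|)$. In all cases $\max\chi\le\kappa/2$. The same argument applies to $-\chi$. ∎

### F. Proof of Proposition 2, parts 2–4

Write $v=u-u^\star$ and $v_t=u^{(t)}-u^\star$. In this section we index $P$ and $\pi$ by $v$, so that $P_0=P_\star$. Define
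$$\theta_n=e^{v_n},\qquad\bar\theta=\frac1N\sum_n\theta_n,\qquad\Theta=\max_n\theta_n,\qquad U(v)=\sum_n(\theta_n-\bar\theta)^2.$$
Since $\sum_nv_n=0$, we have $\min_n\theta_n\le1\le\Theta$ and $\|v\|\le\|v\|_1\le2N(\Theta-1)$. Also $U\ge\frac12(\Theta-\min_n\theta_n)^2$. It follows that
$$\|v\|^2\le8N^2U,\qquad\Theta^2\le2+4U,\qquad\Theta^2\le8U\ \text{ if }\operatorname{osc}v\ge1.\tag{7}$$

**Step 1: a discounted Poisson equation.** Put
$$\lambda_0=\frac\delta{128N\kappa},\qquad\lambda(v)=\lambda_0\min\{1,(\operatorname{osc}v-1)_+\},\qquad A_v=(1+\lambda(v))I-P_v.$$
Let $\mathcal G_vf$ be the unique solution of $A_v\chi=f-\pi_v(f)$ with $\pi_v(\chi)=0$. Since $P_v$ does not increase oscillation,
$$\operatorname{osc}(A_v\chi)\ge\lambda(v)\operatorname{osc}\chi\qquad\text{for every }\chi.\tag{8}$$

Let $\chi^0$ be the mean-zero solution of $(I-P_v)\chi^0=f-\pi_v(f)$. Then $A_v(\chi^0-\mathcal G_vf)=\lambda(v)\chi^0$. By (8), $\operatorname{osc}\mathcal G_vf\le2\operatorname{osc}\chi^0$. This also holds when $\lambda(v)=0$, since the two solutions then coincide. Lemma 3, applied with $w(x)=\Theta\pi_\star(x)/\theta_{n(x)}$, gives
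$$\operatorname{osc}\mathcal G_vf\le2\kappa\max_x\frac{\Theta\,|f(x)-\pi_v(f)|}{\theta_{n(x)}}.\tag{9}$$
Using (9) when $\operatorname{osc}v\le2$, and (8) otherwise, we obtain for every $v$
$$\operatorname{osc}\mathcal G_vf\le\lambda_0^{-1}\operatorname{osc}f.\tag{10}$$

Suppose that $\|v'-v\|_\infty\le\epsilon$. Every acceptance probability changes by at most $2\epsilon$, so
$$\|(P_{v'}-P_v)\chi\|_\infty\le2\epsilon\operatorname{osc}\chi.\tag{11}$$
Also $|\lambda(v')-\lambda(v)|\le2\epsilon$. Up to an additive constant,
$$A_{v'}(\mathcal G_{v'}f'-\mathcal G_vf)=f'-f-(A_{v'}-A_v)\mathcal G_vf.$$
Hence (10) gives
$$\operatorname{osc}(\mathcal G_{v'}f'-\mathcal G_vf)\le\lambda_0^{-1}\big[\operatorname{osc}(f'-f)+6\epsilon\operatorname{osc}\mathcal G_vf\big].\tag{12}$$

**Step 2: a drift inequality.** Let $F_v(x)=2\theta_{n(x)}(\theta_{n(x)}-\bar\theta)$, which is the partial derivative of $U$ in the coordinate $n(x)$. Level $n$ has $\pi_v$-probability proportional to $1/\theta_n$, so
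$$\pi_v(F_v)=0,\qquad\langle\nabla U(v),R(x)\rangle=F_v(x)-\frac2NU(v).$$
Put $\chi_v=\mathcal G_vF_v$ and $\psi_v=P_v\chi_v-\min P_v\chi_v$. By (9),
$$\|\chi_v\|_\infty\le\operatorname{osc}\chi_v\le4\kappa\Theta\min\{\Theta,\sqrt U\},\qquad0\le\psi_v\le4\kappa\Theta^2.\tag{13}$$

Let $H=N\kappa^2/\delta$. If $\|v'-v\|_\infty\le\eta\le1$, then $\operatorname{osc}(F_{v'}-F_v)\le C\eta\Theta^2$. So (11)–(13) give
$$\|\psi_{v'}-\psi_v\|_\infty\le\operatorname{osc}(P_{v'}\chi_{v'}-P_v\chi_v)\le CH\eta\Theta^2.\tag{14}$$

Define
$$Y_t=U(v_t)+\eta_{t+1}\psi_{v_t}(x_t).$$
Abbreviate $v=v_t$ and $\eta=\eta_{t+1}$, and let $\Delta_{t+1}=\chi_v(x_{t+1})-P_v\chi_v(x_t)$. This is a martingale difference.

On the segment from $v_t$ to $v_{t+1}$, every second partial derivative of $U$ is $O(\Theta^2)$. Moreover, $\|R\|_1\le2$, and $0\le\eta_{t+1}-\eta_{t+2}\le\eta^2$ by (3). Taylor's formula, (13), (14) and the identity $F_v+P_v\chi_v=(1+\lambda(v))\chi_v$ give
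$$Y_{t+1}-Y_t=-\frac{2\eta}NU+\eta\Delta_{t+1}+\eta\lambda(v)\chi_v(x_{t+1})+O(H\eta^2\Theta^2).$$
The discount vanishes unless $\operatorname{osc}v>1$. So (7) and (13) give
$$\lambda(v)\|\chi_v\|_\infty\le32\lambda_0\kappa U=\frac{\delta U}{4N}.$$
We also have $0\le Y_t-U\le4\kappa\eta\Theta^2$ and $\Theta^2\le2+4Y_t$. Therefore
$$0\le Y_{t+1}\le\Big(1-\frac{2-\delta/4}N\eta\Big)Y_t+CH\eta^2(1+Y_t)+\eta\Delta_{t+1}.\tag{15}$$
By (13), $\Delta_{t+1}^2\le CHY_t(1+Y_t)$. By (3), $H\eta\le c_0\delta/N$.

**Step 3: parts 2 and 3.** For small $c_0$, (15) shows that the conditional expectation of $Y_{t+1}$ given the past is at most $(1-\eta/N)Y_t+CH\eta^2$. If $\sum_t\eta_t^2<\infty$, then
$$Y_t+\frac1N\sum_{k<t}\eta_{k+1}Y_k+CH\sum_{k>t}\eta_k^2$$
is a nonnegative supermartingale. Hence, almost surely, $Y_t$ converges and $\sum_t\eta_{t+1}Y_t<\infty$. Condition (3) forces $\sum_t\eta_t=\infty$, so $Y_t\to0$. Part 2 follows from (7).

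Next put $y_t=(\mathbb EY_t^2)^{1/2}$. Squaring (15) and taking expectations gives
$$y_{t+1}^2\le\Big[\Big(1-\frac{2-\delta/4}N\eta\Big)y_t+CH\eta^2(1+y_t)\Big]^2+CH\eta^2y_t(1+y_t).$$
The bracket is at least $y_t/2$. Using $\sqrt{z^2+z'}\le z+z'/(2z)$ and taking $c_0$ small, we get
$$y_{t+1}\le\Big(1-\frac{2-\delta/2}N\eta_{t+1}\Big)y_t+CH\eta_{t+1}^2.$$
Set $\eta_0=\eta_1$. By (3), $\eta_{t+1}/\eta_t\ge1-(2-\delta)\eta_{t+1}/N$. Thus
$$\frac{y_{t+1}}{\eta_{t+1}}\le\Big(1-\frac{\delta\eta_{t+1}}{2N}\Big)\frac{y_t}{\eta_t}+CH\eta_{t+1}.$$
Iterating,
$$\frac{y_t}{\eta_t}\le\frac{y_0}{\eta_1}\exp\Big(-\frac\delta{2N}\sum_{k=1}^t\eta_k\Big)+\frac{2CNH}\delta.$$
Since $y_0\le2Ne^{2D}$, condition (4) bounds the first term by $2N$ for $t\ge t_0$. Part 3 follows from (7).

**Step 4: part 4.** Write $O_*(z)$ for a quantity of norm at most $W^Cz$. For $k\ge t_0$, put $s_k=N/\eta_k=s_{t_0}+k-t_0$. Then $|s_k-k|\le W$ and $s_k\ge k/W$. Together with part 3, this gives
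$$\eta_k=O_*(1/k),\qquad\big(\mathbb E\|v_k\|^4\big)^{1/2}=O_*(1/k).\tag{16}$$

Define $\zeta_v=\mathcal G_vR$ coordinatewise, and let $\Psi_v=P_v\zeta_v-P_v\zeta_v(x_0)$. By (10)–(12), both are $O_*(1)$, and $\Psi_{v'}-\Psi_v=O_*(\|v'-v\|)$.

The level probabilities $e^{-v_n}/\sum_me^{-v_m}$ have bounded second derivatives. Hence $\pi_v(R)=-v/N+O_*(\|v\|^2)$ for every zero-sum $v$. Also $\lambda(v)\le2\|v\|^2$. The equation defining $\zeta_v$ therefore reads
$$R+v/N=\zeta_v-P_v\zeta_v+O_*(\|v\|^2).$$

Let $Z_{k+1}=\zeta_{v_k}(x_{k+1})-P_{v_k}\zeta_{v_k}(x_k)$, again a martingale difference. For $k\ge t_0$,
$$\begin{aligned}s_{k+1}v_{k+1}-s_kv_k&=v_k+NR(x_{k+1})\\&=N\big[Z_{k+1}+\Psi_{v_k}(x_k)-\Psi_{v_{k+1}}(x_{k+1})\big]+O_*(\|v_k\|^2+1/k).\end{aligned}$$
Summing and using (16), we obtain
$$s_tv_t=N\sum_{k=t_0}^{t-1}Z_{k+1}+\rho_t,\qquad\big(\mathbb E\|\rho_t\|^2\big)^{1/2}=O_*(\log2t).\tag{17}$$

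The conditional mean of $\|Z_{k+1}\|^2$ is $q_{v_k}(x_k)$, where $q_v=P_v\|\zeta_v\|^2-\|P_v\zeta_v\|^2$. Adding a constant vector to $\zeta_v$ leaves $q_v$ unchanged. So (10)–(12) give $q_v-q_0=O_*(\|v\|)$. The same martingale decomposition for the stationary chain $P_0$ shows that $\pi_\star(q_0)=\sigma^2$.

Let $\varphi=\mathcal G_0q_0$, which is $O_*(1)$. By (11),
$$q_v=\sigma^2+\varphi-P_v\varphi+O_*(\|v\|).$$
Taking expectations and using (16),
$$\mathbb E\|Z_{k+1}\|^2=\sigma^2+\mathbb E\varphi(x_k)-\mathbb E\varphi(x_{k+1})+O_*(k^{-1/2}).$$
By orthogonality, the sum of the $Z_{k+1}$ in (17) has second moment $\sigma^2t+O_*(\sqrt t)$. The Cauchy–Schwarz inequality now gives
$$s_t^2\,\mathbb E\|v_t\|^2=N^2\sigma^2t+O_*(\sqrt t\log2t).$$
Part 4 follows, since $s_t\ge t/W$ and $t/s_t^2=1/t+O_*(t^{-2})$. ∎

### G. Proof of Proposition 1

The proposal $Q$ is the simple random walk on a hypercube of dimension $L^2$, whose spectral gap is $2/L^2$. Together with Lemmas 1 and 2, this verifies Assumption 1 with $B=\log(2L)$ and $T,M\le L^C$. Thus $\tau,\kappa\le L^C$, with an absolute exponent.

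For $u^{(0)}=0$, we have $D\le L^2\log2$. If $a_0$ is large enough, the schedule (1) satisfies (3) and (4) with $\delta=1$ and $t_0=L^{2a}$. It is square summable. It also satisfies the condition of part 4 of Proposition 2, with $W\le L^{C(a)}$.

Proposition 2 now gives parts 1 and 2, and gives parts 3 and 4 for $t\ge t_0$. For $t<t_0$, the deterministic bound $\|u^{(t)}-u^\star\|\le\sqrt ND+L^a$ gives the same conclusions after increasing $C$. ∎
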